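# Limits on the Averaging Gain in Distributed PI-Control of Linearized Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the stability guarantee of Andreasson, Dimarogonas, Sandberg and Johansson for distributed PI-control of the linearized swing equation can be extended. The guarantee states that all small averaging gains $\gamma$ are stabilizing if the grid and communication Laplacians satisfy $x^T\mathcal L_k\mathcal L_cx\ge0$. We construct a 12-bus system which satisfies this condition and is unstable for every $\gamma>0$. The guarantee becomes valid if the inequality is strict for all non-constant $x$. For $\mathcal L_c=\mathcal L_k$ we obtain a range of stabilizing gains that is independent of the network. If, in addition, the generators have common inertia $m$ and total damping $h$, and the integral gains lie in $[k_-,k_+]$, then $\gamma m(\sqrt{k_+}-\sqrt{k_-})^2\le h$ suffices, and the constant is optimal. Finally, let $\mathcal L_c=\mathcal L_k$ and let damping be proportional to inertia. We prove that stability holds for all networks, averaging gains and damping levels if and only if the integral gains are an affine function of the inertias with nonnegative coefficients.

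## I. Introduction

Distributed PI-control restores the frequency of a power system without a central integrator. Each generator integrates its own frequency error and averages the result with its neighbors, at a rate set by a gain $\gamma$. In the controller of Andreasson et al. [1], the load is shared in proportion to the integral gains, so unequal generation costs call for unequal gains.

The main stability result of [1] (Lemma 3 and Corollary 4) allows arbitrary positive inertias, dampings and PI-gains. It has two hypotheses. The Laplacians of the grid and of the communication graph should satisfy
$$x^T\mathcal L_k\mathcal L_c\,x\ge 0\quad\text{for all }x\in\mathbb R^n, \tag{1}$$
and $\gamma$ should be below a bound which depends on the network. The choice $\mathcal L_c=\mathcal L_k$, which satisfies (1), is the one simulated in [1].

Related work has mostly treated other settings. In [2]–[5] the frequency error is weighted to match the sharing coefficients, which gives stability without a small-gain restriction. The energy arguments of [3]–[5] carry over to the controller of [1] when all integral gains are equal. The case $\mathcal L_c=\mathcal L_k$ with uniform parameters is analysed in [6].

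Closest to our setting is Simpson-Porco [7], who treats the unweighted controller with unequal costs, for general plants and graphs. Stability is proved there when the integral gains and $\gamma$ are reduced together, by a factor that depends on the system. This does not determine which $\gamma$ are admissible for given integral gains. On the negative side, Tucci et al. [8, App. C] show numerically that a product of two Laplacians and a positive diagonal matrix can have negative eigenvalues. Condition (1) rules out that mechanism.

We first show that the guarantee of [1] fails as stated. There is a system satisfying (1) for which no $\gamma>0$, small or large, is stabilizing. A strict version of (1) restores the guarantee.

We then turn to $\mathcal L_c=\mathcal L_k$. Here the bound on $\gamma$ can be made independent of the size, topology and line weights of the network, and for identical generators we find its optimal constant. For damping proportional to inertia, we determine exactly which integral gains need no bound on $\gamma$ at any damping level. To our knowledge these results are new.

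Section II introduces the model. The counterexample is constructed in Section III, and the corrected guarantee is proved in Section IV. Section V treats the case $\mathcal L_c=\mathcal L_k$, and Section VI concludes the paper.

## II. Model and problem setup

Consider $n\ge2$ generators under the controller of [1]. Constant loads, references and measurement errors do not affect the poles and are omitted. The closed loop is
$$\dot\delta=\omega,\qquad M\dot\omega=-\mathcal L_k\delta-H\omega+Kz,\qquad \dot z=-\omega-\gamma\mathcal L_cz. \tag{2}$$
The matrices $M=\operatorname{diag}(m_i)$, $H=\operatorname{diag}(h_i)$ and $K=\operatorname{diag}(k_i)$ are positive definite. They contain the inertias, the total dampings and the integral gains. In the notation of [1], $H=D+K^P$ and $K=K^I$, and our $M$ is the inverse of the matrix called $M$ there. Both $\mathcal L_k$ and $\mathcal L_c$ are Laplacians of connected undirected graphs with positive weights.

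We write $\mathrm j$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $\mathbb C^\pm$ for the open right and left half planes.

By a Schur complement, the characteristic polynomial of (2) is $\det Q(s)/\det M$, where
$$Q(s)=(s^2M+sH+\mathcal L_k)(sI+\gamma\mathcal L_c)+sK. \tag{3}$$
There is always a pole at zero, corresponding to a common shift of the angles. We call (2) *stable* if this pole is simple and all other poles are in $\mathbb C^-$. This implies output stability in the sense of [1].

We call (2) *unstable* if it has a pole in $\mathbb C^+$. Such a pole is visible in the frequencies, since an eigenvector with $\omega=0$ would also have $\delta=0$ and $Kz=0$. The poles in $\mathbb C^+$ are the zeros there of $\det F$, where
$$F(s)=s^2M+sH+\mathcal L_k+Ks(sI+\gamma\mathcal L_c)^{-1}. \tag{4}$$
We extend (4), and with it the notion of instability, to $H\ge0$ and to $\gamma=\infty$. In the latter case $s(sI+\gamma\mathcal L_c)^{-1}$ is replaced by its limit $\mathbf 1\mathbf 1^T/n$.

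We will use a standard perturbation formula. Let $T(s,t)$ be an analytic matrix function whose kernel at $(s_0,0)$ is one-dimensional, with right and left null vectors $x$ and $w$. Suppose that $w^*(\partial_sT)x\neq0$. Then $s_0$ is a simple zero of $\det T(\cdot,0)$, and it continues analytically in $t$, with
$$\frac{\partial s}{\partial t}=-\frac{w^*(\partial_tT)x}{w^*(\partial_sT)x}\quad\text{at }t=0. \tag{5}$$
This follows from Jacobi's formula, since $\operatorname{adj}T$ is a nonzero multiple of $xw^*$.

**Lemma 1.**

(a) *For $0<\gamma<\infty$, the pole at zero is simple.*

(b) *Stability is preserved along any continuous path of data with $0<\gamma<\infty$ on which $Q(\mathrm j\nu)$ is nonsingular for all $\nu>0$.*

(c) *Instability is an open condition on the data, including at $H=0$ and $\gamma=\infty$. For finite $\gamma$ this also holds at disconnected graphs.*

*Proof.* The left and right kernels of $Q(0)=\gamma\mathcal L_k\mathcal L_c$ are spanned by $\mathbf 1$, and $\mathbf 1^TQ'(0)\mathbf 1=\sum_ik_i>0$. This gives (a). Part (b) follows from (a) and the continuity of the $3n$ poles. Finally, $\det F$ is analytic in $\mathbb C^+$, is not identically zero, and is jointly continuous in $s$ and the data. Hurwitz's theorem gives (c). ∎

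## III. A system which no averaging gain stabilizes

The following negative result contradicts Lemma 3 and Corollary 4 of [1].

**Theorem 2.** *There exist Laplacians $\mathcal L_k,\mathcal L_c$ on $12$ buses satisfying (1), positive diagonal matrices $M,K$, and $h_0>0$, such that (2) with $H=hI$ is unstable for all $0<h\le h_0$ and all $0<\gamma\le\infty$.*

**Note 1.** The proof in [1] applies the Routh–Hurwitz test to $x^TQ(s)x$ with $x$ real. A null vector of $Q(s)$ is in general complex, and (1) allows $x^*\mathcal L_k\mathcal L_cx$ to be imaginary and nonzero. The example exploits this.

We first produce the effect with Hermitian $3\times3$ matrices, and then embed them in Laplacians. Define
$$A=\begin{bmatrix}15&0&-12\\0&20&-12\\-12&-12&30\end{bmatrix},\qquad B_0=\begin{bmatrix}15&0&12\\0&20&12\\12&12&30\end{bmatrix},$$
and, for $\varepsilon>0$,
$$K_0=\operatorname{diag}(1,1,\varepsilon^{-2}),\qquad M_0=\operatorname{diag}(41,41,78+\varepsilon^{-2}),\qquad P=K_0+A.$$
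The matrices $A$ and $P$ are positive definite by diagonal dominance.

**Lemma 3.** *For all small $\varepsilon>0$ there exist a Hermitian matrix $B$, a nonzero $x\in\mathbb C^3$ and $\nu>0$, with $B\to B_0$ as $\varepsilon\to0$, such that*

(a) *$AB+BA$ is positive semidefinite, with kernel spanned by $x$;*

(b) *$ABx=-\mathrm j\nu Px$;*

(c) *$\operatorname{Re}x^*M_0Bx>0$.*

*Proof.* Let $a=(16,9,0)^T$ and $e_3=(0,0,1)^T$. Direct computation gives
$$Aa=(240,180,-300)^T,\qquad B_0a=(240,180,300)^T,\qquad AB_0a=-B_0Aa=3960\,e_3,$$
and
$$AB_0+B_0A=2\begin{bmatrix}81&-144&0\\-144&256&0\\0&0&612\end{bmatrix}. \tag{6}$$
The matrix (6) has eigenvalues $0$, $674$ and $1224$.

*Choice of $x$.* We seek $x=a+\mathrm j\varepsilon b$, with $b=(b_1,b_2,1)^T$ real, such that
$$\operatorname{Re}x^*APx=\operatorname{Re}x^*A^{-1}Px=0. \tag{7}$$
We have $Pa=(I+A)a$ and $\varepsilon^2P=e_3e_3^T+\varepsilon^2P_1$, where $P_1=A+\operatorname{diag}(1,1,0)$. Hence (7) reads
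$$a^TA^{\pm1}(I+A)a+b^TA^{\pm1}e_3+\varepsilon^2\,b^TA^{\pm1}P_1b=0 .$$
At $\varepsilon=0$ these are two affine equations in $(b_1,b_2)$. Their gradients $(-12,-12)$ and $(240,180)/3960$ are linearly independent. By the implicit function theorem, (7) has a solution $b$ which stays bounded as $\varepsilon\to0$.

*Choice of $B$.* Set
$$\nu=3960\,\varepsilon,\qquad p=-\mathrm j\nu Px,\qquad y=A^{-1}p,\qquad X=[\,x\;\;Ax\,],\qquad Y=[\,y\;\;{-p}\,].$$
Then
$$X^*Y=\begin{bmatrix}-\mathrm j\nu\,x^*A^{-1}Px&\mathrm j\nu\,x^*Px\\-\mathrm j\nu\,x^*Px&\mathrm j\nu\,x^*APx\end{bmatrix}$$
is Hermitian by (7).

As $\varepsilon\to0$ we have $x\to a$ and $\varepsilon Px\to\mathrm je_3$. Thus $p\to3960\,e_3$ and $y\to B_0a$. It follows that $X$ tends to the rank-two matrix $[\,a\;\;Aa\,]$, and that $R=Y-B_0X\to0$. With $X^+=(X^*X)^{-1}X^*$, define
$$B=B_0+RX^++(RX^+)^*-(X^+)^*(X^*R)X^+ .$$
Since $X^*R$ is Hermitian, $B$ is Hermitian and $BX=Y$. Moreover $B\to B_0$.

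*Verification.* We have $ABx=Ay=p$, which is (b). Also $BAx=-p$, so $(AB+BA)x=0$. The two largest eigenvalues of $AB+BA$ tend to $674$ and $1224$, which proves (a).

For (c), recall that $Bx=y$. The first two coordinates contribute $41(16\cdot240+9\cdot180)=41\cdot5460$ in the limit. For the third,
$$\operatorname{Re}(\bar x_3y_3)=-\varepsilon\nu\,(A^{-1}Pa)_3=-\varepsilon\nu\,(A^{-1}a)_3=-5460\,\varepsilon^2 .$$
Therefore $\operatorname{Re}x^*M_0Bx\to40\cdot5460>0$. ∎

*Proof of Theorem 2.*

**Step 1: the networks.** We use the Fourier decomposition of block circulant matrices. For $l=0,1,2,3$, let $\Pi_l$ be the $4\times4$ matrix with entries $(\Pi_l)_{qq'}=\mathrm j^{\,l(q-q')}/4$. These are mutually orthogonal projections with sum $I$, and $\Pi_3=\overline{\Pi}_1$. Define
$$L_0=\begin{bmatrix}14&-1&-13\\-1&14&-13\\-13&-13&26\end{bmatrix},\qquad M=M_0\otimes I_4,\qquad K=K_0\otimes I_4,$$
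$$\begin{aligned}\mathcal L_k&=L_0\otimes\Pi_0+A\otimes\Pi_1+A\otimes\Pi_2+A\otimes\Pi_3,\\ \mathcal L_c&=L_0\otimes\Pi_0+B\otimes\Pi_1+A\otimes\Pi_2+\overline B\otimes\Pi_3 .\end{aligned}$$
Both $\mathcal L_k$ and $\mathcal L_c$ are real and symmetric, and both annihilate $\mathbf 1$.

Group the entries into $3\times3$ blocks according to $r=q-q'$ modulo $4$. The blocks of $4\mathcal L_c$ are $L_0+2\operatorname{Re}(\mathrm j^rB)+(-1)^rA$. For $r=0$, $r=\pm1$ and $r=2$ they tend, respectively, to
$$\begin{bmatrix}59&-1&-1\\-1&74&-1\\-1&-1&116\end{bmatrix},\qquad -\begin{bmatrix}1&1&1\\1&6&1\\1&1&4\end{bmatrix},\qquad -\begin{bmatrix}1&1&49\\1&6&49\\49&49&4\end{bmatrix}.$$
The blocks of $4\mathcal L_k$ are $L_0+3A$ for $r=0$, and the middle matrix above for $r\ne0$. So for small $\varepsilon$ all off-diagonal entries of $\mathcal L_k$ and $\mathcal L_c$ are negative, and both are Laplacians of connected graphs. Fix such an $\varepsilon$ for which Lemma 3 holds and $\kappa=\varepsilon^{-2}>39$.

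The four Fourier components of $\mathcal L_k\mathcal L_c+\mathcal L_c\mathcal L_k$ are $2L_0^2$, $AB+BA$, $2A^2$ and $\overline{AB+BA}$. All are positive semidefinite, so (1) holds.

**Step 2: small $\gamma$.** Restrict $Q$ to the invariant subspace $\mathbb C^3\otimes\operatorname{range}\Pi_1$. Substituting $s=\gamma\sigma$ and dividing by $\gamma$ gives
$$\sigma P+AB+t_1\sigma(\sigma I+B)+t_2\sigma^2M_0(\sigma I+B),\qquad t_1=\gamma h,\quad t_2=\gamma^2 .$$
At $t_1=t_2=0$ and $\sigma=\mathrm j\nu$, the vector $x$ is a right null vector by Lemma 3(b). It is also a left null vector, because
$$(\mathrm j\nu P+AB)^*x=ABx+BAx=0 .$$
Every null vector $x'$ satisfies $\operatorname{Re}x'^*ABx'=0$, so by Lemma 3(a) the kernel is one-dimensional. Formula (5) now gives a zero $\sigma(t_1,t_2)$ of the determinant with
$$\operatorname{Re}\sigma=\frac{\nu^2}{x^*Px}\Big(t_1\|x\|^2+t_2\operatorname{Re}x^*M_0Bx\Big)+O(t_1^2+t_2^2).$$
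Both coefficients are positive, the second by Lemma 3(c). Hence there is $\gamma_0>0$ such that (2) is unstable for all $0<\gamma\le\gamma_0$ and $0\le h\le1$.

**Step 3: the remaining $\gamma$.** First let $h=0$. The vectors $(\xi_1,\xi_1,\xi_2)^T\otimes\mathbf 1$ form an invariant subspace. In the coordinates $(\xi_1,\xi_2)$, the matrices $M$, $K$ and both Laplacians act as
$$\hat M=\operatorname{diag}(41,78+\kappa),\qquad\hat K=\operatorname{diag}(1,\kappa),\qquad\hat L=39(I-\hat\Pi),\qquad\hat\Pi=\frac13\begin{bmatrix}2&1\\2&1\end{bmatrix}.$$
Thus $F(s)$ acts as
$$s^2\hat M+\hat L+\hat K\hat\Pi+\frac{s}{s+39\gamma}\,\hat K(I-\hat\Pi).$$
The last term has rank one, so the determinant equals $\psi(s)/(s+39\gamma)$, where
$$\psi(s)=s\chi_0(s)+39\gamma\,\chi_\infty(s),$$
$$\chi_0(s)=\det(s^2\hat M+\hat L+\hat K),\qquad\chi_\infty(s)=\det(s^2\hat M+\hat L+\hat K\hat\Pi).$$
Both $\chi_0$ and $\chi_\infty$ are even quartics with leading coefficient $\det\hat M$. Since $\kappa>39$, the matrix
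$$\hat M^{-1}(\hat L+\hat K\hat\Pi)=\frac13\begin{bmatrix}1&-\frac{38}{41}\\[2pt] \frac{2\kappa-78}{78+\kappa}&1\end{bmatrix}$$
has non-real eigenvalues. Hence $\chi_\infty$ has a zero $s_0\in\mathbb C^+$, which proves instability for $\gamma=\infty$.

For $0<\gamma<\infty$ we use the classical argument behind the Hermite–Biehler theorem [9]. The zeros $\rho$ of $\psi$ sum to $-39\gamma$, so at least one is in $\mathbb C^-$. Suppose that none is in $\mathbb C^+$. Then $|s_0-\rho|\ge|s_0+\bar\rho|$ for every zero, with strict inequality at least once. As $\psi$ is real, this gives $|\psi(s_0)|>|\psi(-s_0)|$. But $\chi_\infty(s_0)=0$ implies $\psi(-s_0)=-\psi(s_0)$, a contradiction.

The system with $h=0$ is therefore unstable for every $\gamma$ in the compact set $[\gamma_0,\infty]$. By Lemma 1(c), there is $h_0\in(0,1]$ such that this remains true for $h\le h_0$. Together with Step 2, this proves the theorem. ∎

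## IV. Stability under a strict condition

Since (1) holds with equality at $x=\mathbf 1$, its natural strict form is
$$x^T\mathcal L_k\mathcal L_c\,x>0\quad\text{for all }x\in\mathbb R^n\setminus\operatorname{span}\{\mathbf 1\}. \tag{8}$$

**Theorem 4.** *If (8) holds, there is $\bar\gamma>0$ such that (2) is stable for $0<\gamma<\bar\gamma$.*

*Proof.* As $\gamma\to0$, $2n$ poles tend to the zeros of $\det(s^2M+sH+\mathcal L_k+K)$. These zeros are in $\mathbb C^-$, since all three coefficient matrices are positive definite.

For the other poles, note that
$$\gamma^{-1}Q(\gamma\sigma)\to\sigma(K+\mathcal L_k)+\mathcal L_k\mathcal L_c .$$
The determinant of the limit has degree $n$. Its zero $\sigma=0$ is simple, as in Lemma 1(a). At any other zero, a null vector $x\in\mathbb C^n$ is not a multiple of $\mathbf 1$. Applying (8) to the real and imaginary parts of $x$ gives
$$\operatorname{Re}\sigma=-\frac{\operatorname{Re}x^*\mathcal L_k\mathcal L_cx}{x^*(K+\mathcal L_k)x}<0 .$$
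By Hurwitz's theorem, for small $\gamma$ there are $n-1$ further poles in $\mathbb C^-$, each of size $O(\gamma)$. The last pole is zero. ∎

**Remark 1.** Under (8) alone, $\bar\gamma$ can tend to zero while the data converge to a system with connected graphs and positive parameters. In Theorem 2, replace $\mathcal L_c$ by $\mathcal L_c+t\mathcal L_k$ with $t>0$, so that (8) holds. Given $\gamma_1>0$, Lemma 1(c) and the compactness of $[\gamma_1,\infty]$ show that for small $t$ every $\gamma\ge\gamma_1$ is destabilizing.

## V. Communication along the transmission lines

In this section $\mathcal L_c=\mathcal L_k=L$, so (8) holds. A constant ratio between the two Laplacians can be absorbed in $\gamma$.

### A. Averaging as negative damping

We first show that averaging can destabilize the common frequency mode, on any topology. Define
$$\Gamma=\frac{\big(\sum_im_i\big)\big(\sum_ik_i^2\big)}{\sum_ik_i}-\sum_im_ik_i .$$

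**Lemma 5.** *Let $L_1$ be the Laplacian of a connected graph. Let $H_0>0$ be diagonal, and let $c>0$ satisfy $c\,\Gamma>\operatorname{tr}H_0$. For each sufficiently large $t$, the system with $L=tL_1$, $H=\varepsilon H_0$ and $\gamma=c\varepsilon$ is unstable for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $\nu^2$ be the smallest eigenvalue in the problem $(L+K)\phi=\nu^2M\phi$. After division by $t$, this is a small perturbation of the eigenvalue problem for $(L_1,M)$. So $\nu^2$ is simple for large $t$, and a real eigenvector can be chosen with $\phi\to\mathbf 1$. Premultiplying by $\mathbf 1^T$ gives $\nu^2\to\sum_ik_i/\sum_im_i$. Consequently
$$\nu^{-2}\phi^TKL\phi=\phi^TK(M-\nu^{-2}K)\phi\to-\Gamma .$$
For fixed $t$ and $s$ near $\mathrm j\nu$,
$$F(s)=s^2M+L+K+\varepsilon\,(sH_0-cKL/s)+O(\varepsilon^2).$$
By (5), the pole at $\mathrm j\nu$ moves with velocity
$$\frac{\partial s}{\partial\varepsilon}=-\frac{\phi^TH_0\phi+c\,\nu^{-2}\phi^TKL\phi}{2\,\phi^TM\phi}.$$
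As $t\to\infty$, this tends to $(c\,\Gamma-\operatorname{tr}H_0)/(2\operatorname{tr}M)>0$. ∎

### B. Arbitrary averaging gains

The next result identifies the integral gains for which the restriction on $\gamma$ can be removed.

**Theorem 6.** *Let $\mathcal L_c=\mathcal L_k=L$, and fix $M$ and $K$.*

(a) *Suppose that $K=\alpha I+\beta M$ with $\alpha,\beta\ge0$. Then (2) is stable for every connected $L$, every $\gamma>0$ and every $H=\theta M$ with $\theta>0$.*

(b) *Suppose that $K$ is not of this form, and let $H_0>0$ be diagonal. Then for all small $\varepsilon>0$ there exist a connected $L$ and a finite $\gamma>0$ such that (2) with $H=\varepsilon H_0$ is unstable.*

**Remark 2.** Taking $H_0=M$ shows that the condition in (a) is necessary and sufficient for its conclusion. The load is shared in proportion to $k_i$, so the admissible rules are exactly the mixtures of equal sharing and sharing in proportion to inertia.

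*Proof.* (a) Suppose that $Q(s)x=0$ with $s=\mathrm j\nu$ and $\nu>0$. Put $g=s^2+\theta s$ and
$$y=(sI+\gamma L)x,\qquad w=gy+\beta sx,\qquad q=Ly+\alpha sx .$$
The equation reads $Mw+q=0$, so $w^*q$ is real. Let $x_l$ be the coordinates of $x$ in an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_l\ge0$, and put $\tau_l=s+\gamma\lambda_l$. Then
$$w^*q=\sum_l\big(\bar g\lambda_l|\tau_l|^2+\alpha\bar g\bar\tau_ls+\beta\lambda_l\bar s\tau_l+\alpha\beta\nu^2\big)|x_l|^2 .$$
Taking the imaginary part and dividing by $-\nu$ gives
$$\sum_l\big(\theta\lambda_l|\tau_l|^2+\alpha\nu^2(\theta+\gamma\lambda_l)+\beta\gamma\lambda_l^2\big)|x_l|^2=0 .$$
If $\alpha>0$, this forces $x=0$. If $\alpha=0$, it forces $Lx=0$. Then $q=0$, and so $0=w=s(g+\beta)x$. As $\operatorname{Im}g\neq0$, again $x=0$.

Thus there are no nonzero imaginary poles for any $\gamma>0$. Theorem 4 and Lemma 1(b) give stability.

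(b) Write $\mathbf m=M\mathbf 1$ and $\mathbf k=K\mathbf 1$. We distinguish two cases.

*Case 1: $\mathbf 1,\mathbf m,\mathbf k$ are linearly dependent.* For a system consisting of two buses,
$$\Gamma=\frac{(k_2-k_1)(m_1k_2-m_2k_1)}{k_1+k_2}.$$
We claim that some pair of buses has $\Gamma>0$.

- If $\mathbf m$ is constant, then $\mathbf k$ is not, and any pair with different gains will do.
- Otherwise $\mathbf k=\alpha\mathbf 1+\beta\mathbf m$ with a negative coefficient, and $\alpha\beta<0$ because $\mathbf k>0$. For a pair with different inertias, the numerator is $-\alpha\beta(m_2-m_1)^2>0$.

Join this pair by a line and leave the other buses isolated. By Lemma 5 with $c$ large, the system is unstable for a suitable line weight, $\gamma=c\varepsilon$ and all small $\varepsilon$. By Lemma 1(c), it remains unstable when the other buses are attached by sufficiently weak lines.

*Case 2: $\mathbf 1,\mathbf m,\mathbf k$ are linearly independent.* Let $e$ be the unit vector along $M^{1/2}\mathbf 1=M^{-1/2}\mathbf m$. Let $a$ and $b$ be the orthogonal projections of $M^{-1/2}\mathbf k$ and $M^{-1/2}\mathbf 1/n$ onto $e^\perp$. They are linearly independent. Define
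$$L=M^{1/2}\Big(t(I-ee^T)-\tfrac12(ab^T+ba^T)\Big)M^{1/2}.$$
Then $L\mathbf 1=0$, and all off-diagonal entries are negative for large $t$. So $L$ is the Laplacian of a connected graph. Furthermore,
$$M^{-1/2}\big(L+\mathbf k\mathbf 1^T/n\big)M^{-1/2}=tI-tee^T+E, \tag{9}$$
where $E$ does not depend on $t$.

The compression $E_\perp$ of $E$ to $e^\perp$ is $\frac12(ab^T-ba^T)$. It is skew-symmetric and nonzero, so it has a non-real eigenvalue. As $t\to\infty$,
$$t^{-1}\det(\zeta I+tee^T-E)\to\det(\zeta I-E_\perp).$$
Hence (9) has a non-real eigenvalue for large $t$, and $\det(s^2M+L+\mathbf k\mathbf 1^T/n)$ has a zero in $\mathbb C^+$. The system is thus unstable at $H=0$, $\gamma=\infty$. Lemma 1(c) completes the proof. ∎

### C. Network-independent bounds on the averaging gain

The explicit estimate in [1] involves the largest eigenvalue of $L^2$, and deteriorates as the lines become stronger. We now remove the dependence on $L$. We start with identical generators and unequal integral gains.

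**Theorem 7.** *Let $\mathcal L_c=\mathcal L_k=L$, $M=mI$, $H=hI$, and $k_i\in[k_-,k_+]$ with $0<k_-<k_+$. Put $\Delta=\sqrt{k_+}-\sqrt{k_-}$.*

(a) *For every $n$ and every connected $L$, the system (2) is stable if $\gamma>0$ and*
$$\gamma\,m\Delta^2\le h\,(1+\gamma h)^2 . \tag{10}$$
*In particular, it is stable for $\gamma\le h/(m\Delta^2)$, and it is stable for all $\gamma>0$ if $4h^2\ge m\Delta^2$.*

(b) *Let $C>1$ and let $n$ be sufficiently large. Every connected graph on $n$ buses admits line weights and gains $k_i\in\{k_-,k_+\}$ such that (2) with $\gamma=Ch/(m\Delta^2)$ is unstable for all small $h>0$.*

*Proof.* (a) Suppose that $Q(\mathrm j\nu)x=0$ with $\nu>0$ and $\|x\|=1$. Dividing by $\mathrm j\nu$ gives $Kx=-f(L)x$, where
$$f(\lambda)=(1+\gamma h)\lambda-m\nu^2+\frac{\mathrm j}{\nu}\Big(\nu^2h-\gamma\lambda(\lambda-m\nu^2)\Big).$$
Let $\bar k=x^*Kx$, $\mu=x^*Lx$ and $S=\|(L-\mu I)x\|^2$. The real and imaginary parts of $\bar k=-x^*f(L)x$ give
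$$m\nu^2=\bar k+(1+\gamma h)\mu,\qquad\nu^2h=\gamma\big(S-\mu(\bar k+\gamma h\mu)\big).$$
If $\mu=0$, then $Lx=0$ and $\nu^2h=0$, which is impossible. So $\mu>0$, and
$$h\bar k/m<\nu^2h<\gamma S . \tag{11}$$
Since $\operatorname{Re}f(\lambda)+\bar k=(1+\gamma h)(\lambda-\mu)$, the spectral theorem yields
$$(1+\gamma h)^2S\le\|(f(L)+\bar kI)x\|^2=\|(K-\bar kI)x\|^2\le(k_+-\bar k)(\bar k-k_-)\le\bar k\Delta^2 . \tag{12}$$
The second inequality is the Bhatia–Davis bound on a variance [10], obtained by expanding $x^*(k_+I-K)(K-k_-I)x\ge0$. The third follows from $\bar k+k_+k_-/\bar k\ge2\sqrt{k_+k_-}$.

Together, (11) and (12) contradict (10). So there are no nonzero imaginary poles for any gains in $[k_-,k_+]$. The system with $K=k_-I$ is stable by Theorem 6(a). Lemma 1(b), applied to the segment from $k_-I$ to $K$, proves stability. The last claim in (a) follows from $(1+\gamma h)^2\ge4\gamma h$.

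(b) If the gains take the two values $k_\pm$ and have average $\bar k$, then
$$\frac{\Gamma}{n}=m\,\frac{(k_+-\bar k)(\bar k-k_-)}{\bar k}.$$
The right-hand side equals $m\Delta^2$ at $\bar k=\sqrt{k_+k_-}$. For large $n$ we can therefore choose the gains so that $C\,\Gamma>nm\Delta^2$. Now apply Lemma 5 with $H_0=I$ and $c=C/(m\Delta^2)$. ∎

A network-independent bound also exists for arbitrary generators. Let $m_\pm,h_\pm,k_\pm$ denote the largest and smallest diagonal entries of $M,H,K$. Put $\Delta_m=(m_+-m_-)/2$, and define $\Delta_h$ and $\Delta_k$ likewise.

**Theorem 8.** *Let $\mathcal L_c=\mathcal L_k=L$, $\nu_0=\sqrt{k_-/(2m_+)}$ and $W=k_+/2+\nu_0\Delta_h$. For every $n$ and every connected $L$, the system (2) is stable if $\gamma>0$ and*
$$\gamma\,W\max\Big\{\frac{m_+\Delta_k}{h_-},\;\nu_0\Delta_m+\Delta_h\Big\}<\frac{k_-}{2}. \tag{13}$$

*Proof.* By Theorem 4 and Lemma 1(b), it suffices to exclude poles $\mathrm j\nu$, $\nu>0$, whenever (13) holds. Suppose that $Q(\mathrm j\nu)x=0$ with $\|x\|=1$. Put $v=Lx$, $V=\|v\|$ and $y=\mathrm j\nu x+\gamma v$, so that
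$$(L-\nu^2M+\mathrm j\nu H)y+\mathrm j\nu Kx=0 .$$
Premultiply by $y^*$, $v^*$ and $x^*$ in turn, take imaginary parts, and divide by $\nu$. This gives
$$\begin{aligned}y^*Hy&=-\gamma\operatorname{Re}v^*Kx,\\ V^2+\gamma\,v^*Hv&=\nu^2\operatorname{Re}v^*Mx+\nu\operatorname{Im}v^*Hx-\operatorname{Re}v^*Kx,\\ x^*Lx+x^*Kx&=\nu^2x^*Mx+\gamma\nu\operatorname{Im}x^*Mv-\gamma\operatorname{Re}x^*Hv .\end{aligned}$$

Each $T\in\{M,H,K\}$ is a positive multiple of $I$ plus a matrix of norm $\Delta_T$, the corresponding half-spread. Since $v^*x$ is real and nonnegative,
$$\operatorname{Re}v^*Tx\ge-\Delta_TV,\qquad|\operatorname{Im}v^*Tx|\le\Delta_TV,\qquad\|y\|^2=\nu^2+\gamma^2V^2 .$$
The three identities therefore imply
$$h_-\nu^2\le\gamma\Delta_kV, \tag{14}$$
$$V\le m_+\nu^2+\nu\Delta_h+\Delta_k, \tag{15}$$
$$k_-\le m_+\nu^2+\gamma V(\nu\Delta_m+\Delta_h). \tag{16}$$
The right-hand side of (15) equals $W$ at $\nu=\nu_0$.

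- If $\nu\ge\nu_0$, then $V/\nu^2\le W/\nu_0^2$, and (14) gives $k_-/2\le\gamma Wm_+\Delta_k/h_-$.
- If $\nu\le\nu_0$, then $V\le W$, and (16) gives $k_-/2\le\gamma W(\nu_0\Delta_m+\Delta_h)$.

Both contradict (13). ∎

**Remark 3.** Let $H=\varepsilon H_0$ with $\varepsilon\to0$, and suppose that $\Gamma>0$. Then (13) allows gains $\gamma$ of order $\varepsilon$, and Lemma 5 shows that this order is optimal. We do not claim that the constant in (13) is optimal.

### D. Example

Consider two buses with $M=I$, $H=0.1I$ and $K=\operatorname{diag}(1,9)$, joined by a line of weight $3$. For $\gamma=1/2$,
$$\det Q(s)/s=s^5+3.2s^4+16.61s^3+34.63s^2+42.3s+90 .$$
The first column of the Routh table is, to two decimals, $1,\ 3.2,\ 5.79,\ 26.79,\ -5.27,\ 90$. So two poles are in $\mathbb C^+$.

Here $\Delta=2$, and (10) guarantees stability both for $\gamma\le0.025$ and for $\gamma\ge4000$. The set of stabilizing gains is thus not an interval. Raising the proportional gains until $h\ge1$ makes every $\gamma>0$ stabilizing.

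## VI. Discussion and Conclusions

We have shown that condition (1) does not ensure that any averaging gain stabilizes the linearized swing equation for given PI-gains. The counterexample has widely separated integral gains. It also lies on the boundary of (1), as Theorem 4 shows that every counterexample must. The broader conclusion of [1], that stabilizing controller parameters always exist, remains valid.

When the communication weights copy the line weights, $\gamma$ can be chosen from bounds on the generator data alone. For identical generators the bound $h/\big(m(\sqrt{k_+}-\sqrt{k_-})^2\big)$ holds on every network, and it is asymptotically exact for large, strongly coupled and lightly damped grids. The optimal constant for non-identical generators remains open.
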